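# A CLASSIFICATION OF CONVEX TANGENT CONES WITH PRODUCT, INTERSECTION AND IMAGE RULES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study closed convex tangent cones that lie between the Clarke and contingent cones and obey three rules: one for products, one for intersections under the Clarke qualification, and one for affine images under inner calmness. On epi-Lipschitzian sets, and so for Lipschitz functions, every such cone is shown to be the Clarke cone relaxed by an error term from a unique ideal of functions of one real variable. On other closed sets it is contained in this relaxed cone, with equality everywhere exactly when its intersection rule holds under an error bound. It follows that there is no largest cone with these rules. There are $2^{2^{\aleph_0}}$ maximal ones, indexed by the minimal sets of the shift on $\beta\mathbb N\setminus\mathbb N$. In finite dimensions, Penot's prototangent cone is the largest one contained in the Ursescu cone. Each of the cones yields a Fritz John rule for Lipschitz programs with finitely many equality and inequality constraints.

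**1. Introduction.** A convex tangent cone determines a convex subgradient set. Enlarging the cone shrinks that set and sharpens the resulting optimality conditions. A larger cone is useful, however, only if it can be estimated for a complicated set from the pieces of which the set is built. This paper asks how much freedom that requirement leaves.

We work in either one of two settings: all finite-dimensional real normed spaces, or all real Banach spaces. The word "space" refers to the chosen setting, and the proofs are the same in both.

DEFINITION 1.1. Let $C$ be a closed subset of a space $E$, with distance function $d_C$, and let $x\in C$. The *contingent*, *Ursescu* and *Clarke* cones are
$$K_C(x):=\{v\mid \liminf_{s\downarrow0}s^{-1}d_C(x+sv)=0\},$$
$$k_C(x):=\{v\mid \lim_{s\downarrow0}s^{-1}d_C(x+sv)=0\},$$
$$T_C(x):=\{v\mid \lim_{s\downarrow0,\ C\ni z\to x}s^{-1}d_C(z+sv)=0\}.$$

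Ward [**15**] asked whether a convex cone between $T$ and $K$ can improve on $T$ and keep its calculus. He reduced the sum and chain rules to three inclusions, concerning products, intersections and linear images. He then examined these for particular cones, notably Penot's prototangent cone $P$ [**12**] and the recession cone $k^\infty$ of $k$, used by Frankowska [**5**]. For Lipschitz functions, $P$ gives the Michel–Penot subgradient [**11**]. We take the three inclusions as axioms and ask for all of their solutions.

DEFINITION 1.2. A *calculus cone* assigns to each closed subset $C$ of a space and each $x\in C$ a closed convex cone $A_C(x)$, depending only on the germ of $C$ at $x$, such that the following hold.

(C0) $T_C(x)\subset A_C(x)\subset K_C(x)$.

(C1) $A_C(x)\times A_D(y)\subset A_{C\times D}(x,y)$.

(C2) Let $D\subset E$ be epi-Lipschitzian at $x$, and let $G\colon E\to E_1$ be continuous and affine, with $G(x)=0$ and $\nabla G(x)T_D(x)=E_1$. Then
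$$A_D(x)\cap\ker\nabla G(x)\subset A_{D\cap G^{-1}(0)}(x).\tag{1.1}$$

(C3) Let $M\colon E\to E_1$ be continuous and affine, with linear part $M_0$. Suppose that for some $L$,
$$\text{each }w\in M(C)\text{ near }Mx\text{ is }Mz\text{ for some }z\in C\text{ with }\|z-x\|\le L\|w-Mx\|.\tag{1.2}$$
Then $M_0A_C(x)\subset A_{\operatorname{cl}M(C)}(Mx)$.

We shall also consider a stronger form of (C2).

(C2′) Inclusion (1.1) holds whenever $D$ is closed, $G$ is continuous and is strictly differentiable at $x\in D\cap G^{-1}(0)$, and for some $\kappa$,
$$d_{D\cap G^{-1}(0)}(z)\le\kappa\|G(z)\|\quad\text{for all }z\in D\text{ near }x.\tag{1.3}$$

Axiom (C2) is a special case of the intersection rule in [**15**, Theorem 3.5], whose proof rests on (1.3). Condition (1.2) is now called *inner calmness*; for the role of (1.2) and (1.3) in calculus, see [**1**, **2**]. In finite dimensions, (1.2) is condition (2.12) of [**15**] read along subsequences, which is the form verified there in proving the sum and chain rules. In infinite dimensions (C3) asks more of the cone, since (1.2) gives bounded rather than convergent difference quotients.

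DEFINITION 1.3. A *gauge* is a nondecreasing Lipschitz function $\sigma\colon[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$. An *ideal* is a nonempty set $\mathcal I$ of gauges such that

(i) $\sigma+\tau\in\mathcal I$ and $\sigma(2\,\cdot)\in\mathcal I$ whenever $\sigma,\tau\in\mathcal I$;

(ii) a gauge that is majorized near $0$ by a member of $\mathcal I$ belongs to $\mathcal I$.

The ideal is *proper* if it does not contain the gauge $t\mapsto t$. We let $T^{\mathcal I}_C(x)$ be the set of $v$ such that for every $\varepsilon>0$ there is $\sigma\in\mathcal I$ with
$$d_C(z+sv)\le\varepsilon s+\sigma(\|z-x\|+s)\quad\text{for all }z\in C,\ s\ge0.\tag{1.4}$$

Our main result is the following.

THEOREM 1.4. (a) *For each proper ideal $\mathcal I$, $T^{\mathcal I}$ is a calculus cone satisfying* (C2′). *For proper ideals, $T^{\mathcal I}\subset T^{\mathcal J}$ if and only if $\mathcal I\subset\mathcal J$.*

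(b) *For each calculus cone $A$ there is a unique proper ideal $\mathcal I$ such that $A_C(x)=T^{\mathcal I}_C(x)$ whenever $C$ is epi-Lipschitzian at $x$. Moreover, $A\subset T^{\mathcal I}$ on all closed sets.*

(c) *In* (b), *$A=T^{\mathcal I}$ on all closed sets if and only if $A$ satisfies* (C2′).

The closest earlier axiomatic results known to us are Ioffe's minimality and uniqueness theorems for approximate subdifferentials [**8**, **10**]. They assume upper semicontinuity with respect to the base point, and so do not apply to $P$ or to Treiman's cone [**14**]. No such assumption is made here. Ward [**16**] studied the cones obtained by varying the quantifiers in the usual definitions. Theorem 1.4 does not presuppose any form of definition.

We establish the properties of $T^{\mathcal I}$ in §§2 and 3. In §4 we derive from the axioms a comparison principle for directional derivatives, and in §5 we use it to prove Theorem 1.4. In §6 we locate $P$ in the classification and find the maximal cones. The multiplier rule is proved in §7.

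Our notation is as follows. Products carry the sum norm, $u_+:=\max(u,0)$, and $N_\delta(x)$ is the open ball of radius $\delta$ about $x$. A vector $h$ is *hypertangent* to $C$ at $x$ if, for some $\rho>0$,
$$(C\cap N_\rho(x))+\lambda N_\rho(h)\subset C\quad\text{for all }\lambda\in(0,\rho).$$
The set $C$ is *epi-Lipschitzian* at $x$ if it has a hypertangent there. In that case the hypertangents form $\operatorname{int}T_C(x)$ [**4**, Theorem 2.4.8]. A map $G$ is *strictly differentiable* at $x$ if it is Lipschitz near $x$ and $s^{-1}(G(z+sv)-G(z))\to\nabla G(x)v$ for each $v$ as $z\to x$ and $s\downarrow0$, with $\nabla G(x)$ continuous and linear. For a tangent cone $A$ we put
$$f^A(x;v):=\inf\{r\mid(v,r)\in A_{\operatorname{epi}f}(x,f(x))\},\qquad \partial^Af(x):=\{a\in E'\mid a\le f^A(x;\cdot)\}.$$
If $A$ is a calculus cone, then $(0,1)\in A_{\operatorname{epi}f}(x,f(x))$, so $f^A(x;v)\le r$ is equivalent to $(v,r)\in A_{\operatorname{epi}f}(x,f(x))$. Since only germs matter, we take Lipschitz functions to be Lipschitz on the whole space.

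**2. The cones associated with ideals.** Let $\mathcal I$ be a proper ideal. If $\sigma\in\mathcal I$, then $a\sigma(b\,\cdot)\in\mathcal I$ for all $a,b>0$. Properness therefore gives
$$\liminf_{t\downarrow0}\sigma(t)/t=0\quad\text{for all }\sigma\in\mathcal I.\tag{2.1}$$

Every ideal contains the ideal $\mathcal I_0$ of gauges that vanish near $0$. Hence it suffices to check (1.4) when $\|z-x\|+s\le2\delta$ for some $\delta>0$: adding $2\|v\|(t-\delta)_+$ to $\sigma(t)$ covers the remaining cases. It follows that $T^{\mathcal I}_C(x)$ depends only on the germ of $C$, and that $T=T^{\mathcal I_0}\subset T^{\mathcal I}$.

DEFINITION 2.1. Let $f\colon E\to\mathbb R$ be Lipschitz, and fix $x,v\in E$. The *excess of $f$ over the slope $r$* is
$$e_r(t):=\sup\{f(y+sv)-f(y)-rs\mid s\ge0,\ \|y-x\|+s\le t\}.\tag{2.2}$$
We put $f^{\mathcal I}(x;v):=\inf\{r\mid e_r\in\mathcal I\}$.

Writing $(y-x,s)=t(y',s')$ exhibits $e_r$ as a supremum of uniformly Lipschitz functions of $t$. Thus $e_r$ is a gauge. It belongs to $\mathcal I$ exactly when some $\sigma\in\mathcal I$ satisfies
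$$f(y+sv)-f(y)\le rs+\sigma(\|y-x\|+s)\quad\text{for all }y\in E,\ s\ge0.\tag{2.3}$$

PROPOSITION 2.2. *Let $\mathcal I$ be a proper ideal, and let $f$ have Lipschitz constant $\ell$.*

(a) *The function $f^{\mathcal I}(x;\cdot)$ is sublinear, and*
$$\liminf_{s\downarrow0}s^{-1}(f(x+sv)-f(x))\le f^{\mathcal I}(x;v)\le\ell\|v\|.$$

(b) $T^{\mathcal I}_C(x)=\{v\mid d_C^{\mathcal I}(x;v)\le0\}$.

(c) $T^{\mathcal I}_{\operatorname{epi}f}(x,f(x))=\operatorname{epi}f^{\mathcal I}(x;\cdot)$.

*In particular, $T^{\mathcal I}$ is a closed convex cone satisfying* (C0).

PROOF. (a) The upper bound is clear. The lower bound follows from (2.1) and (2.3) with $y=x$. Positive homogeneity follows by rescaling $s$. If (2.3) holds for $(v,r,\sigma)$ and for $(v',r',\sigma')$, then
$$f(y+sv+sv')-f(y)\le(r+r')s+\sigma(t)+\sigma'((1+\|v\|)t),\qquad t:=\|y-x\|+s.$$
This gives subadditivity.

(b) Taking $y\in C$ in (2.3) gives one inclusion. For the other, note that $d_C(y)$ is the infimum of $\|y-z\|$ over those $z\in C$ with $\|z-x\|\le2\|y-x\|$. Hence (1.4) implies
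$$d_C(y+sv)\le d_C(y)+\varepsilon s+\sigma(2\|y-x\|+s).$$

(c) The distance from $(y,a)$ to $\operatorname{epi}f$ lies between $(1+\ell)^{-1}(f(y)-a)_+$ and $(f(y)-a)_+$. If $a\ge f(y)$, then
$$(f(y+sv)-a-rs)_+\le(f(y+sv)-f(y)-rs)_+.$$
Thus $f^{\mathcal I}(x;v)\le r$ implies that $(v,r)\in T^{\mathcal I}_{\operatorname{epi}f}(x,f(x))$. For the converse, apply (1.4) at the points $(y,f(y))$, whose distance from $(x,f(x))$ is at most $(1+\ell)\|y-x\|$. □

The ideal can be recovered from functions of two variables. For a gauge $\sigma$, define
$$m_\sigma(t,u):=\min\{u_+,\sigma(|t|)\},\qquad(t,u)\in\mathbb R^2.$$
This function is Lipschitz, vanishes when $u=0$, and satisfies
$$m_\sigma(t,u_0+u)-m_\sigma(t,u_0)\le m_\sigma(t,u)\quad\text{for }u\ge0.\tag{2.4}$$

LEMMA 2.3. *A gauge $\sigma$ belongs to the proper ideal $\mathcal I$ if and only if $m_\sigma^{\mathcal I}(0;(0,1))\le0$.*

PROOF. The increments in (2.4) are at most $\sigma(|t|)$, which proves necessity. Conversely, suppose (2.3) holds for $m_\sigma$ with $r=1/2$ and a gauge $\tau\in\mathcal I$. Taking $y=(t,0)$ and $s=\sigma(t)$ gives $\sigma(t)\le2\tau(t+\sigma(t))$. Since $\sigma$ is Lipschitz, $\sigma\in\mathcal I$. □

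**3. Tangent cone inclusions.** We now verify the remaining axioms for $T^{\mathcal I}$.

THEOREM 3.1. *For each proper ideal $\mathcal I$, the cone $T^{\mathcal I}$ satisfies* (C1), (C2), (C2′) *and* (C3).

PROOF. (C1) follows from $d_{C\times D}(z,z')=d_C(z)+d_D(z')$.

For (C3), put $D:=\operatorname{cl}M(C)$, and let $v$, $\varepsilon$, $\sigma$ satisfy (1.4). If $w$ and $z$ are as in (1.2), then
$$d_D(w+sM_0v)\le\|M_0\|\,d_C(z+sv)\le\|M_0\|\bigl(\varepsilon s+\sigma(L\|w-Mx\|+s)\bigr).$$
By continuity, the resulting estimate holds for all $w\in D$ near $Mx$. Hence $M_0v\in T^{\mathcal I}_D(Mx)$.

For (C2′), put $S:=D\cap G^{-1}(0)$, and let $\ell$ be a Lipschitz constant for $G$ near $x$. For $y\in E$ and $z'\in D$, both near $x$, (1.3) gives
$$d_S(y)\le\|y-z'\|+\kappa\|G(z')\|\le(1+\kappa\ell)\|y-z'\|+\kappa\|G(y)\|.$$
Consequently, for $z\in S$ near $x$ and small $s$,
$$d_S(z+sv)\le(1+\kappa\ell)\,d_D(z+sv)+\kappa\|G(z+sv)-G(z)\|.$$
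If $\nabla G(x)v=0$, the last term is at most $\varepsilon s$ once $\|z-x\|+s$ is small. This proves (1.1).

Finally, we show that the hypotheses of (C2) imply (1.3). Take $h_0\in\operatorname{int}T_D(x)$, and choose $h_1\in T_D(x)$ with $\nabla G(x)h_1=-\nabla G(x)h_0$. Then $h:=h_0+h_1$ is a hypertangent, say with constant $\rho$, and $\nabla G(x)h=0$. By the open mapping theorem there is $c$ such that for each $z$ we can find $p$ with $G(z+p)=0$ and $\|p\|\le c\|G(z)\|$. For $z\in D$ near $x$, the point $z+p+2\rho^{-1}\|p\|h$ lies in $S$. This gives (1.3). □

REMARK 3.2. The sum rule for extended-real-valued functions now follows by Ward's method. Let the spaces be finite-dimensional, let $F\colon E\to E_1$ be $C^1$, and let $f_1,f_2$ be lower semicontinuous and finite at $x$ and $F(x)$. Suppose that
$$\nabla F(x)\operatorname{dom}f_1^T(x;\cdot)-\operatorname{dom}f_2^T(F(x);\cdot)=E_1,$$
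and that $g(y)\ge g(x)-c\|y-x\|$ near $x$ for both $g=f_1$ and $g=f_2\circ F$. A point $(y,b)$ of $\operatorname{epi}(f_1+f_2\circ F)$ lifts to $(y,f_1(y),F(y),b-f_1(y))$, and the two lower bounds show that this lift satisfies (1.2). Thus [**15**, Theorem 4.2] applies with $A=T^{\mathcal I}$ and gives
$$(f_1+f_2\circ F)^A(x;v)\le f_1^A(x;v)+f_2^A(F(x);\nabla F(x)v).$$

**4. A comparison principle for directional derivatives.** In this section and the next, $A$ is an arbitrary calculus cone. Applying (C3) to an affine isomorphism and its inverse shows that $A$ is invariant under such maps. We may therefore work at the origin.

The first lemma is a Lipschitz version of [**15**, Theorem 4.9], and we prove it in the same way.

LEMMA 4.1. *Let $f_i\colon E_i\to\mathbb R$ be Lipschitz and $M_i\colon Y\to E_i$ continuous and linear, with $f_i^A(0;M_iw)\le r_i$ for $i=1,\dots,n$. Let $\varphi\colon Y\times\mathbb R^n\to\mathbb R$ be Lipschitz and nondecreasing in its last $n$ variables. Put $r:=(r_1,\dots,r_n)$, and suppose that*
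$$\varphi(y+sw,a+sr)\le\varphi(y,a)+s\eta\quad\text{for all }y,\ a\text{ and }s\ge0.$$
*Then $h(y):=\varphi(y,f_1(M_1y),\dots,f_n(M_ny))$ satisfies $h^A(0;w)\le\eta$.*

PROOF. Let $D:=\prod_i\operatorname{epi}f_i\times\operatorname{epi}\varphi$. Write its points as $\xi=((x_i,b_i)_i,y,a,b)$, and put
$$G(\xi):=(x_i-M_iy,\ b_i-a_i)_i,\qquad M(\xi):=(y,b).$$
Let $\xi_0$ be the point with $x_i=0$, $y=0$, $a_i=b_i=f_i(0)$ and $b=h(0)$.

The vector $(w,r,\eta)$ is a recession direction of $\operatorname{epi}\varphi$, hence a Clarke tangent. By (C0) and (C1),
$$\zeta:=((M_iw,r_i)_i,w,r,\eta)\in A_D(\xi_0)\cap\ker G.$$

Let $\ell$ be a common Lipschitz constant of $\varphi$ and the $f_i$, and let $Q$ be the convex cone defined by $b_i\ge\ell\|x_i\|$ and $b\ge\ell\|(y,a)\|$. Then $Q$ has nonempty interior and $D+Q\subset D$. So $D$ is epi-Lipschitzian and $Q\subset T_D(\xi_0)$. Also $G(Q)$ is the whole target space: take $y=0$, and choose $x_i$, $b_i$, $a_i$, $b$ in that order. By (C2), $\zeta\in A_{D\cap G^{-1}(0)}(\xi_0)$.

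Monotonicity of $\varphi$ gives $M(D\cap G^{-1}(0))=\operatorname{epi}h$. The lift defined by $x_i=M_iy$ and $a_i=b_i=f_i(M_iy)$ satisfies (1.2). The conclusion follows from (C3). □

The next result is the main tool. It transfers a bound on the directional derivative of one function to any other function whose increments it dominates. No continuity is required of the choice of $z(y)$.

THEOREM 4.2. *Let $g\colon Y\to\mathbb R$ and $H\colon Z\times\mathbb R\to\mathbb R$ be Lipschitz, let $w\in Y$, and suppose that $H^A(0;(0,1))\le\eta$. Assume there is a constant $L$ such that for each $y\in Y$ some $z(y)\in Z$ satisfies $\|z(y)\|\le L\|y\|$ and*
$$g(y+uw)-g(y)\le H(z(y),u)-H(z(y),0)\quad\text{for all }u\ge0.\tag{4.1}$$
*Then $g^A(0;w)\le\eta$.*

PROOF. Add $c(-u)_+$ to $H$. By Lemma 4.1 this preserves the bound on $H^A$, and for large $c$ it makes (4.1) valid for all real $u$. Define
$$\psi(p,z):=\sup_{u\in\mathbb R}\,[g(p+uw)-H(z,u)].$$
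By (4.1), $\psi(y,z(y))=g(y)-H(z(y),0)$. Being a supremum of uniformly Lipschitz functions that is finite somewhere, $\psi$ is finite and Lipschitz everywhere.

Let $\ell$ be a Lipschitz constant for $g$, and put
$$F(y,p,z,u):=\psi(p,z)+H(z,u)+\ell\|y-p-uw\|.$$
The first and third terms are constant in the direction $(w,0,0,1)$. Lemma 4.1 therefore gives $F^A(0;(w,0,0,1))\le\eta$. Moreover,
$$F(y,p,z,u)\ge g(p+uw)+\ell\|y-p-uw\|\ge g(y),\qquad F(y,y,z(y),0)=g(y).$$
In particular $F(0)=g(0)$, since $z(0)=0$. Thus the projection $(y,p,z,u,b)\mapsto(y,b)$ maps $\operatorname{epi}F$ onto $\operatorname{epi}g$, and the lift $(y,y,z(y),0,b)$ satisfies (1.2). Now apply (C3). □

**5. The ideal of a calculus cone.** Guided by Lemma 2.3, we define
$$\mathcal I(A):=\{\sigma\mid\sigma\text{ is a gauge and }m_\sigma^A(0;(0,1))\le0\}.$$

PROPOSITION 5.1. *The set $\mathcal I(A)$ is a proper ideal. For each $\sigma\in\mathcal I(A)$, the function $\hat\sigma(u):=\sigma(u_+)$ satisfies*
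$$\hat\sigma^A(0;1)\le0.\tag{5.1}$$

PROOF. If $\sigma\in\mathcal I_0$, then $m_\sigma$ vanishes near the origin, so $\sigma\in\mathcal I(A)$ by (C0).

Let $\sigma_1,\sigma_2\in\mathcal I(A)$, and let $\tau$ be a gauge with $\tau\le\sigma_1(2\,\cdot)+\sigma_2$ everywhere. The function
$$H(t,u):=m_{\sigma_1}(2t,u)+m_{\sigma_2}(t,u)$$
majorizes $m_\tau$ and vanishes for $u=0$. By Lemma 4.1, $H^A(0;(0,1))\le0$. In view of (2.4), Theorem 4.2 applies to $g=m_\tau$ with $z(t,u_0)=t$. Hence $\tau\in\mathcal I(A)$. This proves (i) of Definition 1.3. It also proves (ii), because $\tau\le\sigma$ on $[0,\delta]$ implies $\tau(t)\le\sigma(t)+\ell(t-\delta)_+$ for all $t$, where $\ell$ is a Lipschitz constant for $\tau$.

Now let $\sigma\in\mathcal I(A)$ have Lipschitz constant $\ell\ge1$, and put
$$g(t,u):=\min\{\hat\sigma(t),\hat\sigma(u)\}.$$
For $s\ge0$ we have $g(t,u+s)-g(t,u)\le\ell\,m_\sigma(t,s)$. Theorem 4.2 gives $g^A(0;(0,1))\le0$, and symmetrically $g^A(0;(1,0))\le0$. Since $A$ is convex, $g^A(0;(1,1))\le0$. As $\hat\sigma(u)=g(u,u)$, Lemma 4.1 yields (5.1).

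For $\sigma(t)=t$, inequality (5.1) would contradict $A\subset K$. So $\mathcal I(A)$ is proper. □

The addition of the two coordinate directions in this proof is adapted from Ward's example of two crossing lines [**15**, Theorem 1.2].

THEOREM 5.2. *Let $\mathcal I:=\mathcal I(A)$. Then $f^A(x;v)=f^{\mathcal I}(x;v)$ for every Lipschitz function $f\colon E\to\mathbb R$ and all $x,v\in E$.*

PROOF. We may take $x=0$. Let $\ell$ be a Lipschitz constant for $f$.

*Step 1: $f^A\le f^{\mathcal I}$.* Suppose (2.3) holds with $\sigma\in\mathcal I$. Put $\tau:=\sigma(2\,\cdot)$ and $b:=1+\ell\|v\|+|r|$. For $u\ge0$,
$$f(y+uv)-f(y)-ru\le\min\{bu,\ \tau(\|y\|)+\tau(u)\}\le b\,m_\tau(\|y\|,u)+\tau(u).$$
Define $H(t,u):=ru+b\,m_\tau(t,u)+\hat\tau(u)$. Proposition 5.1 and Lemma 4.1 give $H^A(0;(0,1))\le r$. Theorem 4.2, with $z(y)=\|y\|$, gives $f^A(0;v)\le r$.

*Step 2: $f^{\mathcal I}\le f^A$.* Suppose $f^A(0;v)\le r$, and fix $\varepsilon>0$. We must show that the excess $\sigma:=e_{r+\varepsilon}$ belongs to $\mathcal I$. Put
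$$\Delta(y,s):=f(y+sv)-f(y)-(r+\varepsilon)s.$$
This function is Lipschitz in $s$ with constant $b:=\ell\|v\|+|r|+\varepsilon$.

We claim that for each $t\ge0$ there is a point $z_t$ with $\|z_t\|\le(1+\|v\|)t$ and
$$\Delta(z_t,u)\ge0\quad\text{for }0\le u\le\sigma(t)/(2b).\tag{5.2}$$
If $\sigma(t)=0$, take $z_t=0$. Otherwise choose $y$ and $s\ge0$ with $\|y\|+s\le t$ and $\Delta(y,s)\ge\sigma(t)/2$. As in the rising sun lemma, let $s_0$ be the largest zero of $\Delta(y,\cdot)$ in $[0,s]$. Then $s-s_0\ge\sigma(t)/(2b)$. The point $z_t:=y+s_0v$ satisfies
$$\Delta(z_t,u)=\Delta(y,s_0+u)\ge0\quad\text{for }0\le u\le s-s_0,$$
which proves the claim.

Given $\eta>0$, put $N:=2b/\eta$ and
$$H(z,u):=\eta u+\frac N\varepsilon\Bigl(f\bigl(z+\tfrac uNv\bigr)-f(z)-\frac{ru}N\Bigr)_+.$$
Apply Lemma 4.1 with $f_1=f$, $M_1(z,u)=z+uv/N$, $r_1=r/N$ and
$$\varphi(z,u,a)=\eta u+(N/\varepsilon)(a-f(z)-ru/N)_+.$$
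It shows that $H^A(0;(0,1))\le\eta$.

Clearly $H(z,0)=0$. If $0\le u\le\sigma(t)/\eta$, then (5.2) gives $H(z_t,u)\ge u$. If $u\ge\sigma(t)/\eta$, then $H(z_t,u)\ge\eta u\ge\sigma(t)$. Thus $H(z_t,u)\ge m_\sigma(t,u)$ for all $u\ge0$. By (2.4), Theorem 4.2 applies to $g=m_\sigma$ with $z(t,u_0)=z_{|t|}$, and gives $m_\sigma^A(0;(0,1))\le\eta$. Since $\eta$ is arbitrary, $\sigma\in\mathcal I$. □

PROOF OF THEOREM 1.4. Part (a) follows from Proposition 2.2, Theorem 3.1 and Lemma 2.3.

(b) Let $\mathcal I:=\mathcal I(A)$. By Theorem 5.2 and Proposition 2.2(c), $A$ and $T^{\mathcal I}$ agree on the epigraph of a Lipschitz function at each point of its graph. Near a boundary point, an epi-Lipschitzian set coincides with the image of such an epigraph under an affine isomorphism [**13**]. (In any Banach space, take $\operatorname{cl}((C\cap N_\delta(x))+Q)$, with $\delta$ small and $Q$ a thin convex cone around a hypertangent $h$, and view it over a closed hyperplane complementary to $h$.) At an interior point both cones are the whole space. Hence the cones agree on epi-Lipschitzian sets. Lemma 2.3 shows that no other ideal has this property.

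Now let $C$ be any closed set, with $x=0$ and $v\in A_C(0)$. The map $(z,y,b)\mapsto(z+y,b)$ takes $C\times\operatorname{epi}\|\cdot\|$ onto a dense subset of $\operatorname{epi}d_C$. It satisfies (1.2), because $\|y\|\le b$ and $\|z\|\le\|z+y\|+b$. By (C1) and (C3), $d_C^A(0;v)\le0$. Theorem 5.2 and Proposition 2.2(b) give $v\in T^{\mathcal I}_C(0)$.

(c) One implication is contained in (a). Suppose that $A$ satisfies (C2′), and let $v\in T^{\mathcal I}_C(x)$. Put $D:=\operatorname{epi}d_C$ and $G(y,b):=b$. By Proposition 2.2(b) and Theorem 5.2, $(v,0)\in A_D(x,0)$. We have $D\cap G^{-1}(0)=C\times\{0\}$, and (1.3) holds with $\kappa=2$. Thus $(v,0)\in A_{C\times\{0\}}(x,0)$, and (C3) gives $v\in A_C(x)$. □

REMARK 5.3. Condition (C2′) is not automatic. For a proper ideal $\mathcal I$, put
$$A_C(x):=\operatorname{cl}\bigl[T^{\mathcal I}_C(x)\cap(T_C(x)-T_C(x))\bigr].$$
This cone inherits (C0), (C1) and (C3) from $T$ and $T^{\mathcal I}$. It also satisfies (C2). Indeed, with $h$ as in the proof of Theorem 3.1, each $v\in\ker\nabla G(x)$ equals $(v+\lambda h)-\lambda h$, and for large $\lambda$ both terms are Clarke tangents to $D\cap G^{-1}(0)$. Now suppose $\mathcal I$ contains a gauge equal to $t^2$ near $0$, and let $C:=\{0\}\cup\{1/n\mid n\ge1\}$. Then $T^{\mathcal I}_C(0)=[0,\infty)$, whereas $A_C(0)=T_C(0)=\{0\}$.

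**6. The prototangent cone and the maximal cones.** Let $\mathcal O$ be the ideal of gauges that are $o(t)$ as $t\downarrow0$. Then $v\in T^{\mathcal O}_C(x)$ if and only if
$$\sup\{d_C(z+sv)\mid z\in C,\ \|z-x\|\le Rs\}=o(s)\quad\text{for every }R>0.\tag{6.1}$$
Necessity is immediate from (1.4). For sufficiency, consider the excess $e_0$ of $d_C$. The terms of (2.2) with $s\le t/R$ are at most $t\|v\|/R$. The others are uniformly $o(t)$, by (6.1) and the argument for Proposition 2.2(b). Since $R$ is arbitrary, $e_0\in\mathcal O$.

Condition (6.1) describes Treiman's cone [**14**]. Penot's cone $P$ is defined by requiring $d_C(z_n+s_nv)=o(s_n)$ whenever $z_n\in C$, $s_n\downarrow0$ and $s_n^{-1}(z_n-x)$ converges. In finite dimensions, passing to subsequences shows that $P=T^{\mathcal O}$.

THEOREM 6.1. *Let $A$ be a calculus cone.*

(a) *$A\subset k$ if and only if $\mathcal I(A)\subset\mathcal O$. Hence $T^{\mathcal O}$ is the largest calculus cone contained in $k$.*

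(b) *$\partial^Af(x)=\{\nabla f(x)\}$ for every Lipschitz $f$ that is Fréchet differentiable at $x$ if and only if $\mathcal I(A)\supset\mathcal O$.*

*In finite dimensions, a calculus cone with both properties therefore gives the Michel–Penot subgradient for every Lipschitz function.*

PROOF. (a) If $A\subset k$, then (5.1) forces $\sigma(t)=o(t)$ for each $\sigma\in\mathcal I(A)$. Conversely, $\mathcal I(A)\subset\mathcal O$ gives $A\subset T^{\mathcal O}$, and $T^{\mathcal O}\subset k$ by (6.1).

(b) For $\sigma\in\mathcal O$, the function $m_\sigma$ has Fréchet derivative zero at the origin. Since $m_\sigma^A(0;\cdot)$ is the support function of $\partial^Am_\sigma(0)$, the stated property implies $\sigma\in\mathcal I(A)$. Conversely, if $f$ is Fréchet differentiable at $x$, then its excess over the slope $\nabla f(x)v$ lies in $\mathcal O$. So $\mathcal I(A)\supset\mathcal O$ gives $f^A(x;v)\le\nabla f(x)v$. The reverse inequality follows from $A\subset K$. □

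REMARK 6.2. (a) The ideals $\{\sigma\mid\sigma(t)=O(t^\alpha)\}$, $\alpha>1$, give a strictly monotone chain of calculus cones between $T$ and $T^{\mathcal O}$.

(b) The cone $k^\infty$ is not a calculus cone, because it fails the Lipschitz sum rule. Let
$$f_1(u):=-|u|\sin^2\log|u|,\qquad f_2(u):=-|u|\cos^2\log|u|,$$
with $f_i(0):=0$. Both epigraphs have the upper half-plane as their Ursescu cone at the origin, so $f_i^{k^\infty}(0;\cdot)=0$. But $f_1+f_2=-|\cdot|$, so $(f_1+f_2)^{k^\infty}(0;v)=|v|$. In particular, formula (5.2) of [**15**] does not hold as originally printed.

We turn to cones that are not contained in $k$. Let $\mathbb N^*:=\beta\mathbb N\setminus\mathbb N$ be the compact space of free ultrafilters on $\mathbb N$. For $B\subset\mathbb N$, let $B^*$ be the set of those containing $B$. The shift $n\mapsto n+1$ induces a homeomorphism $\theta$ of $\mathbb N^*$. A set $\Omega$ is *invariant* if $\theta\Omega=\Omega$, and *minimal* if it is minimal among nonempty closed invariant sets.

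For a gauge $\sigma$, the bounded sequence
$$a_\sigma(n):=2^n\sigma(2^{-n})$$
extends continuously to $\beta\mathbb N$. Replacing $\sigma$ by $\sigma(2^{\pm1}\cdot)$ shifts this sequence and multiplies it by a constant. Hence, for each nonempty closed invariant $\Omega\subset\mathbb N^*$,
$$\mathcal I_\Omega:=\{\sigma\mid a_\sigma=0\text{ on }\Omega\}$$
is a proper ideal. We write $T^\Omega$ for its cone.

THEOREM 6.3. (a) *The map $\Omega\mapsto T^\Omega$ is a bijection from the minimal subsets of $\mathbb N^*$ onto the maximal calculus cones. Every calculus cone is contained in one of these.*

(b) *There are exactly $2^{2^{\aleph_0}}$ maximal calculus cones. In particular, there is no largest calculus cone.*

(c) *Let $E$ be finite-dimensional, let $\Omega$ be minimal, and let $\omega\in\Omega$. Let $C_\omega$ be the Kuratowski limit of the sets $2^n(C-x)$ along $\omega$. Then*
$$T^\Omega_C(x)=\{v\mid C_\omega+sv\subset C_\omega\text{ for all }s\ge0\}.$$

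PROOF. (a) For a proper ideal $\mathcal I$, let $Z(\mathcal I)$ be the set of common zeros in $\mathbb N^*$ of the functions $a_\sigma$, $\sigma\in\mathcal I$. It is closed and invariant. By (2.1) and the monotonicity of $\sigma$, each such $a_\sigma$ has a zero in $\mathbb N^*$. Since $\mathcal I$ is closed under addition, compactness shows that $Z(\mathcal I)\ne\emptyset$. Thus $Z(\mathcal I)$ contains a minimal set $\Omega$, and $\mathcal I\subset\mathcal I_\Omega$.

Next we show that $Z(\mathcal I_\Omega)=\Omega$. For nonempty $B\subset\mathbb N$, define the gauge
$$\sigma_B(t):=\sup_{n\in B}\min\{2^{-n},(2t-2^{-n})_+\}.\tag{6.2}$$
Then $a_{\sigma_B}(n)=\sup_{j\ge0}2^{-j}1_B(n+j)$, and this is a uniform limit of finite maxima. Hence $a_{\sigma_B}=1$ on $B^*$, and $a_{\sigma_B}=0$ on every invariant set disjoint from $B^*$. Given $\omega\notin\Omega$, choose $B\in\omega$ with $B^*\cap\Omega=\emptyset$. Then $\sigma_B\in\mathcal I_\Omega$, so $\omega\notin Z(\mathcal I_\Omega)$.

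It follows that the ideals of distinct minimal sets are incomparable. They are therefore exactly the maximal proper ideals, and (a) follows from Theorem 1.4.

(b) For a free ultrafilter $U$, let $\Omega_U$ be the closure of the two-sided orbit of the image of $U$ under $j\mapsto j^2+j$. For each $B\in U$,
$$\Omega_U\subset\Bigl(\bigcup_{j\in B}[j^2,(j+1)^2)\cap\mathbb N\Bigr)^*.$$
The sets $\Omega_U$ are thus pairwise disjoint, and each contains a minimal set. Since distinct minimal sets are disjoint, their number is the cardinality of $\mathbb N^*$, which is $2^{2^{\aleph_0}}$.

(c) Let $e_r$ be the excess of $d_C$. Since $e_\varepsilon(t)\le e_0(t)\le e_\varepsilon(t)+\varepsilon t$, we have $v\in T^\Omega_C(x)$ if and only if $e_0\in\mathcal I_\Omega$. The orbit of $\omega$ is dense in $\Omega$, so this holds if and only if
$$\lim_{n\to\omega}2^ne_0(R2^{-n})=0\quad\text{for every }R>0.$$
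The functions $2^nd_C(x+2^{-n}\cdot)$ converge along $\omega$ to $d_{C_\omega}$, uniformly on bounded sets. The last condition therefore says that $d_{C_\omega}(y+sv)\le d_{C_\omega}(y)$ for all $y$ and all $s\ge0$. This is equivalent to the stated inclusions. □

The intersection of the maximal cones can be described without ultrafilters. A set $B\subset\mathbb N$ is *piecewise syndetic* if a finite union of its translates contains arbitrarily long intervals. The minimal subsets of $\mathbb N^*$ are the minimal left ideals of $(\beta\mathbb N,+)$, and $B^*$ meets one of them exactly when $B$ is piecewise syndetic [**7**, Theorem 4.40].

COROLLARY 6.4. *Let $\mathcal R$ consist of the gauges $\sigma$ such that, for every $\varepsilon>0$, the set $\{n\mid a_\sigma(n)\ge\varepsilon\}$ is not piecewise syndetic. Then $T^{\mathcal R}$ is the intersection of all maximal calculus cones. It is a calculus cone strictly larger than $T^{\mathcal O}$.*

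PROOF. By the result just quoted, $\mathcal R$ is the intersection of the ideals $\mathcal I_\Omega$ with $\Omega$ minimal. A vector lies in $T^{\mathcal I}_C(x)$ exactly when all the excesses $e_\varepsilon$ of $d_C$, $\varepsilon>0$, lie in $\mathcal I$. So $\mathcal I\mapsto T^{\mathcal I}$ preserves intersections. Clearly $\mathcal O\subset\mathcal R$. If $B$ is the set of squares, then $B^*$ meets no minimal set, and $\sigma_B\in\mathcal R\setminus\mathcal O$. □

**7. Necessary conditions for optimality.** Consider the program
$$\min\{f_0(y)\mid f_i(y)\le0\ \ (1\le i\le q),\quad f_i(y)=0\ \ (q<i\le m)\}.\tag{7.1}$$
Ioffe [**9**] proved a multiplier rule for Lipschitz programs in terms of Michel–Penot subgradients, allowing a convex set constraint as well. For (7.1), we show that any calculus cone may be used. The combination of smoothing with Brouwer's theorem in the proof follows Halkin [**6**] and Warga [**17**].

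THEOREM 7.1. *Let $A$ be a calculus cone, and let $f_0,\dots,f_m$ be Lipschitz near a local minimizer $x$ of* (7.1). *Then there are $\lambda_0,\dots,\lambda_m$, not all zero, with $\lambda_i\ge0$ for $0\le i\le q$ and $\lambda_if_i(x)=0$ for $1\le i\le q$, such that*
$$0\in\sum_{i=0}^m\lambda_i\,\partial^Af_i(x).$$

PROOF. Discard the inactive constraints, and normalize so that $x=0$ and $f_i(0)=0$ for all $i$. Put $\mathcal I:=\mathcal I(A)$. By Theorem 5.2 and Proposition 2.2(a), $S_i:=\partial^Af_i(0)$ is nonempty, convex and weak-star compact, with support function $p_i:=f_i^{\mathcal I}(0;\cdot)$.

Suppose there are no multipliers. Then $\sum\lambda_ia_i\ne0$ for all $a\in S:=\prod S_i$ and all $\lambda$ of norm one with the prescribed signs. By compactness, there is a finite-dimensional subspace $V$ on which none of these functionals vanishes identically. Restrict all functions and functionals to $V$, and give $V$ a Euclidean structure.

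For each $a\in S$, the vectors $a_i$ with $i>q$ are linearly independent. By Motzkin's theorem of the alternative, some $w\in V$ satisfies $\langle a_i,w\rangle<0$ for $i\le q$ and $\langle a_i,w\rangle=0$ for $i>q$. For $a$ near $S$, let $(w_j(a))_{j>q}$ be the basis of $\operatorname{span}\{a_i\mid i>q\}$ dual to $(a_i)_{i>q}$. It depends smoothly on $a$. Patching the local choices $w-\sum_{j>q}\langle a_j,w\rangle w_j(a)$ with a partition of unity and rescaling, we obtain a smooth map $w_0$ near $S$ such that, on $S$,
$$\langle a_i,w_0(a)\rangle\le-1\ \ (i\le q),\qquad\langle a_i,w_0(a)\rangle=0\ \ (i>q).$$
Put $W(a,b):=w_0(a)+\sum_{j>q}b_jw_j(a)$. Choose $\rho\in(0,1/2)$ so small that
$$\langle a_i,W(a,b)\rangle\le-\tfrac12\quad\text{for }i\le q,\ a\in S,\ \|b\|_\infty\le\rho.$$

We next select a sequence of scales. For each $i$, each $v$ in a countable dense subset of $V$, and each rational $r>p_i(v)$, choose a gauge in $\mathcal I$ satisfying (2.3). List these gauges as $\sigma_1,\sigma_2,\dots$. By (2.1) there are $t_n\in(0,1/n)$ with
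$$\sum_{j\le n}\sigma_j(nt_n)\le t_n/n.$$
Along a subsequence, $t_n^{-1}f_i(t_n\cdot)$ converges locally uniformly on $V$ to a Lipschitz function $g_i$ with $g_i(0)=0$. Passing to the limit in (2.3) gives
$$g_i(y+sv)-g_i(y)\le s\,p_i(v)\quad\text{for all }y,v\in V,\ s\ge0.$$
Convolution preserves this inequality. So there are smooth functions $h_i$ with $|h_i-g_i|\le\rho/3$ and $\nabla h_i\in S_i$ throughout $V$. Write $\nabla h:=(\nabla h_0,\dots,\nabla h_m)$.

For $\|b\|_\infty\le\rho$, let $\Gamma(b)$ be the value at time $1$ of the solution of
$$\dot y=W(\nabla h(y),b),\qquad y(0)=0.$$
The vector field is smooth and bounded, so $\Gamma$ is well defined and continuous. By construction,
$$h_i(\Gamma(b))\le h_i(0)-\tfrac12\ \ (i\le q),\qquad h_i(\Gamma(b))=h_i(0)+b_i\ \ (i>q).$$
For large $n$ in the subsequence, and all such $b$, it follows that
$$t_n^{-1}f_i(t_n\Gamma(b))\le\rho-\tfrac12<0\ \ (i\le q),\qquad|t_n^{-1}f_i(t_n\Gamma(b))-b_i|\le\rho\ \ (i>q).$$
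By Brouwer's theorem, the map $b\mapsto\bigl(b_i-t_n^{-1}f_i(t_n\Gamma(b))\bigr)_{i>q}$ has a fixed point $b^n$ in the cube $\|b\|_\infty\le\rho$. The points $t_n\Gamma(b^n)$ are feasible, tend to $0$, and give negative values of $f_0$. This contradicts local minimality. □

REMARK 7.2. In finite dimensions, Theorem 7.1 with $A=T^{\mathcal R}$ is strictly sharper than the Michel–Penot rule for (7.1). Let $B$ be the set of squares, and consider the unconstrained minimization of $f(u):=\sigma_B(u_+)-u/2$. Since $f^k(0;\pm1)\ge1/2$, we have $0\in\partial^Af(0)$ for every tangent cone $A\subset k$, including $T$, $P$ and $k^\infty$. For $A=T^{\mathcal R}$, however, $\sigma_B\in\mathcal R$ and (2.3) give $\partial^Af(0)=\{-1/2\}$. This detects that $0$ is not a local minimizer.

**8. Conclusions.** Under the rules of Definition 1.2, a convex subgradient for Lipschitz functions involves a single choice: which errors, measured against the distance from the base point, are to be neglected. Clarke's subgradient neglects none. In finite dimensions the Michel–Penot subgradient neglects the errors of order $o(t)$, and it is optimal if the cone must lie in $k$. If the cone need only lie in $K$, errors of first order may also be neglected on suitable sets of scales. Theorem 6.3 determines how far this can be taken, and the Fritz John rule holds throughout.

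The cones satisfying (C2′), which include all the maximal ones, are classified on all closed sets. For the others we have determined the values on epi-Lipschitzian sets and the largest possible values elsewhere. We have not classified their remaining behavior, of which Remark 5.3 gives an example.

REFERENCES

1. M. Benko, H. Gfrerer and J. V. Outrata, *Calculus for directional limiting normal cones and subdifferentials*, Set-Valued Var. Anal. **27** (2019), 713–745.
2. M. Benko and P. Mehlitz, *Calmness and calculus: two basic patterns*, Set-Valued Var. Anal. **30** (2022), 81–117.
3. C. Chou, *Minimal sets and ergodic measures for $\beta N\setminus N$*, Illinois J. Math. **13** (1969), 777–788. (The count of minimal sets used in Theorem 6.3(b) is due to Chou.)
4. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.
5. H. Frankowska, *Necessary conditions for the Bolza problem*, Math. Oper. Res. **10** (1985), 361–366.
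6. H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control **12** (1974), 229–236.
7. N. Hindman and D. Strauss, *Algebra in the Stone–Čech compactification*, de Gruyter, Berlin, 1998.
8. A. D. Ioffe, *Approximate subdifferentials and applications. I: The finite-dimensional theory*, Trans. Amer. Math. Soc. **281** (1984), 389–416.
9. ——, *A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints*, Math. Programming **58** (1993), 137–145.
10. ——, *On the theory of subdifferentials*, Adv. Nonlinear Anal. **1** (2012), 47–120.
11. P. Michel and J.-P. Penot, *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes*, C. R. Acad. Sci. Paris **298** (1984), 269–272.
12. J.-P. Penot, *Variations on the theme of nonsmooth analysis: another subdifferential*, Nondifferentiable Optimization: Motivations and Applications, Lecture Notes in Economics and Mathematical Systems, vol. 255, Springer-Verlag, Berlin, 1985.
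13. R. T. Rockafellar, *Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$*, Nonlinear Anal. **3** (1979), 145–154.
14. J. S. Treiman, *Shrinking generalized gradients*, Nonlinear Anal. **12** (1988), 1429–1450.
15. D. Ward, *Convex subcones of the contingent cone in nonsmooth calculus and optimization*, Trans. Amer. Math. Soc. **302** (1987), 661–682; corrigendum, ibid. **311** (1989), 429–431.
16. ——, *The quantificational tangent cones*, Canad. J. Math. **40** (1988), 666–694.
17. J. Warga, *Derivative containers, inverse functions, and controllability*, Calculus of Variations and Control Theory (D. L. Russell, ed.), Academic Press, New York, 1976.
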